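# Quadratic Dynamic Programming without Concavity

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider the unconstrained infinite horizon problem whose one-period return is an arbitrary quadratic form, possibly indefinite and singular. We prove that, for each such return and with the exception of at most one discount factor, a finite value function is quadratic, and we identify it among the fixed points of the Bellman operator. The exception does occur, but only if two distinct characteristic roots of the Euler equation have a quotient which is a root of unity. We also describe the iterates of the Bellman operator from every quadratic form. They either become infinite or approach an explicit orbit, with an error which is geometric or of exact order $1/m$ after $m$ steps.

**Keywords**: dynamic programming, indefinite quadratic return, Bellman operator, discount factor, turnpike property.

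## 1 Introduction

Let $\beta\in(0,1)$ and consider the problem

$$v(x_0)=\sup\sum_{t=0}^{\infty}\beta^t q(x_t,x_{t+1}),\qquad x_t\in\mathbb R^n,\quad x_0\text{ given},\tag{1}$$

where $q(x,y)=(x,y)'Q(x,y)$ and

$$Q=\begin{bmatrix}A&B\\B'&C\end{bmatrix}$$

is any real symmetric matrix. As in [10, 11], the supremum is over the plans whose partial sums have a limit in $[-\infty,+\infty]$. No growth condition is imposed. The associated Bellman operator is

$$(Tf)(x)=\sup_{y\in\mathbb R^n}\,[q(x,y)+\beta f(y)].\tag{2}$$

We let $T$ act on symmetric matrices through their quadratic forms.

MONTRUCCHIO AND UBERTI [7, Theorem 1] treat the concave case $Q\le0$. Let $N_Q$ be the space of initial states of plans all of whose steps $(x_t,x_{t+1})$ lie in the null space of $Q$. They show that optimal plans exist and that $v(x)=x'H^*x$, where $H^*$ is the only negative semidefinite fixed point of $T$ with null space $N_Q$. They obtain $T^mH_0\to H^*$ when $H_0\le0$ vanishes on $N_Q$ and $TH_0\le H_0$. For singular semidefinite problems in control theory, see FERRANTE AND NTOGRAMATZIDIS [4].

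The closest results without concavity are those of TRENTELMAN [10] and VUKOSAVLJEV, SCHOELLIG AND BROUCKE [11] in continuous time, and of RAN AND TRENTELMAN [8] in discrete time. These works allow a general linear state equation, which we do not. They make regularity assumptions and a sign assumption. In our setting the latter says that the inequality

$$q(x,y)+\beta y'Hy\le x'Hx\qquad\text{for all }x,y\tag{3}$$

has a positive semidefinite solution $H$. This forces every finite horizon value to be finite. But $v$ is finite on an open set of problems whose values for long finite horizons are $+\infty$ (Proposition 4). We are thus led to three questions.

1. If $v$ is finite, must it be quadratic, and which fixed point of $T$ is it?
2. When do optimal plans exist?
3. What do the iterates $T^mH_0$ do for an arbitrary symmetric $H_0$, and how fast?

Theorem 1 shows that, for every $Q$ and all but at most one $\beta$, finiteness alone makes $v$ the least quadratic fixed point of $T$ whose matrix vanishes on $N_Q$. The new idea is to compare the problem at two discount factors. Finiteness is a hypothesis here, and we give no general test for it.

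Theorem 2 answers the third question, and its framework is classical. The extremal solution of (3) and the parametrization of fixed points by invariant subspaces go back to WILLEMS [12]. For the regular Riccati differential equation, CALLIER AND WILLEMS [1] gave a convergence criterion and SHAYMAN [9] described the flow on Grassmann manifolds. Convergence in the presence of critical modes is studied in [2, 3]. Theorem 2 needs no rank or sign assumption, covers non-convergent orbits, and decides for each initial matrix which of two rates occurs.

Section 2 states the results. Section 3 gives two examples on the scope of the hypotheses. Section 4 contains all the proofs.

## 2 Results

### 2.1 Notation

We write $H[x]=x'Hx$, $\mathcal N(H)$ for the null space, and $\rho(\cdot)$ for the spectral radius, with $\rho=0$ on the zero space. Subspaces converge when their orthogonal projections do.

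For $b>0$, let $v_b$ be the value of (1) with $b$ in place of $\beta$. We have $v_b(x)\ge A[x]$ and $v_b(x)\ge q(x,y)+bv_b(y)$. Hence $v_b$ is either finite everywhere or identically $+\infty$. In the first case $v_b(0)=0$ by homogeneity.

If (3) has a symmetric solution, it has a greatest one, $M$. This is so whenever $v$ is finite (Lemma 6). The *loss* of a step is

$$e(x,y)=M[x]-M[y]-q(x,\beta^{-1/2}y)\ge0 .$$

By Lemma 7 we can fix a decomposition $\mathbb R^n=X\oplus X_0\oplus X_f$, with projections $\pi,\pi_0,\pi_f$, such that $e(x,y)=|w(x,y)|_e^2$. Here $|\cdot|_e$ is an inner product norm and

$$w=(w^+,w^0,w^f),\qquad w^+=\pi x-G\pi y,\qquad w^0=\pi_0y-U\pi_0x .\tag{4}$$

The map $G:X\to X$ has $\rho(G)<1$, and all eigenvalues of $U:X_0\to X_0$ have modulus one. The space $X_f$ is a direct sum of *shift registers* $\mathbb R^k$, on each of which $w^f=(y_i-x_{i+1})_{1\le i<k}$.

We give $X$ the inner product norm

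$$\|\xi\|_X^2=\min\Big\{\sum_{t\ge0}|w_t|_e^2:\ \sum_{t\ge0}G^tw_t^+=\xi\Big\}.\tag{5}$$

For a subspace $L\subset X$, define the symmetric matrix $H(L)$ by

$$x'H(L)x=M[x]-\operatorname{dist}_X(\pi x,L)^2 .$$

Finally, put

$$N=N_Q\cap\mathcal N(M),\qquad L^*=\pi N,\qquad \chi(\lambda)=\det\big(\beta B\lambda^2+(\beta A+C)\lambda+B'\big),$$

and, for an initial matrix $H_0\le M$,

$$K_0=\mathcal N(M-H_0),\qquad L_0=\pi\big(K_0\cap\mathcal N(\pi_0)\big).$$

### 2.2 Main results

**Theorem 1.** *Let $Q$ be symmetric and let $v=v_\beta$ be finite. Assume at least one of the following:*

**(a)** *$v_b$ is finite for some $b\ne\beta$ with $b>\rho(G)^2\beta$;*

**(b)** *$\chi\not\equiv0$, and no quotient of two distinct roots of $\chi$ of modulus greater than $\beta^{-1/2}$ is a root of unity.*

*Then:*

**i)** *$v(x)=x'H^*x$, where $H^*=H(L^*)$.*

**ii)** *$H^*$ is the least symmetric fixed point of $T$ whose null space contains $N_Q$.*

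**iii)** *If $\pi_0N=X_0$, optimal plans exist from every initial state. When (a) holds with $b>\beta$, this condition is also necessary, and every plan with finite total return satisfies $\beta^{t/2}\operatorname{dist}(x_t,N)\to0$.*

**iv)** *For symmetric $H_0$, we have $T^mH_0\to H^*$ if and only if $H_0\le M$ and $G^mL_0\to L^*$.*

**v)** *Let $\Pi$ be the orthogonal projection onto $N_Q^\perp$. For all large $\sigma$, $T^m(-\sigma\Pi)\to H^*$. The error decays geometrically if $\pi_0N=X_0$, and has exact order $1/m$ otherwise.*

Since $\rho(G)<1$, condition (a) can fail only if $\beta$ is the largest discount factor with a finite value and is isolated among such factors. Consequently, **for every symmetric $Q$ there is at most one discount factor at which the value function is finite but not quadratic.**

If (3) has a solution $H\ge0$, then $H$ also solves (3) for every $b<\beta$, and so $v_b(x)\le H[x]$. Thus (a) covers the sign assumption recalled in the introduction.

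The next result does not require $v$ to be finite.

**Theorem 2.** *Let $Q$ and $H_0$ be symmetric. If (3) has no solution, or if $H_0\le M$ fails, then $T^mH_0\equiv+\infty$ for large $m$. If (3) has a solution, then:*

**i)** *$TH(L)=H(GL)$ for every subspace $L\subset X$. The map $L\mapsto H(L)$ is an order isomorphism from the subspaces with $GL=L$ onto the symmetric fixed points of $T$.*

**ii)** *For $H_0\le M$, put $\varepsilon_m=\|T^mH_0-H(G^mL_0)\|$. If $\pi_0K_0=X_0$, then $\varepsilon_m=O(r^m)$ for some $r<1$. Otherwise there are $c_1,c_2>0$ with $c_1/m\le\varepsilon_m\le c_2/m$ for large $m$.*

For concave returns, the convergence criterion becomes a finite test, and the monotonicity assumption of [7] disappears.

**Corollary 3.** *Let $Q\le0$. Then Theorem 1 applies and $\pi_0N=X_0$. The negative semidefinite fixed points of $T$ are the $H(L)$ with $GL=L\subset L^*$. For $H_0\le0$,*

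$$T^mH_0\to H^*\iff G^nL_0=L^* .$$

*If $H_0\le0$ and $\mathcal N(H_0)\supset N$, in particular if $\mathcal N(H_0)\supset N_Q$, the iterates converge to $H^*$ geometrically.*

As an illustration take $q=-\frac12(x-cy)^2$ with $c>0$, the example of [7]. For $\beta>c^2$ we find $M=0$, $X=L^*=\mathbb R$ and $G=c/\sqrt\beta$. Every $H_0<0$ has $L_0=\{0\}$, so its iterates tend to $H(\{0\})=-\frac12(1-c^2/\beta)$. For $\beta=c^2$ we have $X_0=\mathbb R$, and $T^mH_0=H_0/(1-2mH_0)$ shows the slow rate.

## 3 Two examples

The first example shows that Theorem 1 applies to an open set of problems for which (3) has no positive semidefinite solution.

**Proposition 4.** *For $n=2$ there is a nonempty open set of pairs $(Q,\beta)$ for which $v$ is finite, while $T^m0\equiv+\infty$ for large $m$. On this set (a) holds with $b>\beta$.*

The second shows that the exceptional discount factor can occur, and that the threshold in (a) cannot be lowered by any constant factor.

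**Proposition 5.** *Let $\beta,c\in(0,1)$. For $n=4$ there is a symmetric $Q$ with $\rho(G)=1/2$ such that $v_\beta$ is finite but not quadratic, and $v_b$ is finite for $b=c\rho(G)^2\beta$.*

## 4 Proofs

From now on we replace $x_t$ by $\beta^{t/2}x_t$ and pass to costs. Put

$$\ell(x,y)=-q(x,\beta^{-1/2}y)=(x,y)'\Lambda(x,y).$$

Along a path we write

$$\ell_t=\ell(x_t,x_{t+1}),\qquad J_m=\sum_{t<m}\ell_t,\qquad g_t=(g_t^1,g_t^2)=\Lambda(x_t,x_{t+1}).$$

Then $V_\gamma=-v_{\gamma\beta}$ is the infimum of $\sum\gamma^t\ell_t$, and we set $V=V_1$.

A path is *null* if all its steps lie in $\mathcal N(\Lambda)$. The space $N_Q$ consists of the initial states of null plans. Adding a null plan changes no $\ell_t$, so

$$V_\gamma(x+k)=V_\gamma(x)\qquad(k\in N_Q).\tag{6}$$

The letters $c>0$ and $r\in(0,1)$ denote constants that may change from line to line. We often use the fact that, in finite dimension, a linear map $f$ which vanishes on the kernel of a linear map $h$ satisfies $|f(x)|\le c|h(x)|$.

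### 4.1 Algebraic properties

**Lemma 6.** *Inequality (3) is solvable if and only if every finite path from $0$ to $0$ has nonnegative cost. This holds if $v$ is finite. The greatest solution is then*

$$M[x]=\inf\{J_m:\ m\ge1,\ x_0=0,\ x_m=x\}.$$

**Proof.** This is the "required supply" argument of [12]. Inequality (3) reads $\ell(x,y)\ge H[y]-H[x]$. It gives $J_m\ge H[x_m]$ for paths from $0$, which proves necessity and maximality.

Conversely, suppose paths from $0$ to $0$ have nonnegative cost. For fixed $m$ the infimum is at least $-\ell(x,0)$. As a finite partial infimum of a quadratic form, it is a quadratic form. It decreases with $m$, since a path may wait at $0$, so its limit is a quadratic form $M$. Appending a step gives $M[y]\le M[x]+\ell(x,y)$.

Finally, if $v$ is finite, the condition follows from $V(0)=0$. ∎

Write $E_m=\sum_{t<m}e(x_t,x_{t+1})$. Since $e$ is a nonnegative form, we have

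$$J_m=E_m+M[x_m]-M[x_0],\tag{7}$$

$$g_t=(-Mx_t,Mx_{t+1})+O\big(e(x_t,x_{t+1})^{1/2}\big).\tag{8}$$

**Lemma 7.** *The loss has the form (4).*

**Proof.** Write $e=|D_0x+D_1y|^2$ with $(D_0,D_1)$ of full row rank. We use Kronecker's canonical form [5, Ch. XII]. After real invertible changes of the state coordinates and of the rows, $D_0x+D_1y$ is a direct sum of blocks of four kinds:

- shift registers;
- blocks $x-Gy$ with $G$ nilpotent;
- blocks $y-Fx$;
- blocks $(x_1,\ y_1-x_2,\dots,y_{k-1}-x_k,\ y_k)$.

Split the third kind according as the eigenvalues lie outside, on, or inside the unit circle. The outside part is equivalent to $x-F^{-1}y$, and we join it to the second kind to form $w^+$. The part on the circle gives $w^0$.

Each remaining block, including those of the fourth kind, contains rows $y-Fx$ with $\rho(F)<1$. For a path from $0$, the corresponding component of $x_m$ is therefore $O(\sqrt{E_m})$, uniformly in $m$. But by Lemma 6 and (7), every state is reached from $0$ with arbitrarily small loss. So these blocks are absent. ∎

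In $X_f$, every state has a lossless predecessor, and any two states are joined by a lossless path of any length $m\ge n$. For every path, (4) gives $\pi x_0=\sum_{t<m}G^tw_t^++G^m\pi x_m$. Hence

$$\|\pi x_0-G^m\pi x_m\|_X^2\le E_m .\tag{9}$$

**Lemma 8.**

1. *For $\xi\in X$ and $\eta\in X_f$ there is a plan $d=d(\xi,\eta)$ with $\pi d_0=\xi$, $\pi_fd_0=\eta$, total loss $\|\xi\|_X^2$, and $|d_t|\le cr^t(|\xi|+|\eta|)$. The vector $\pi_0d_0$ does not depend on $\eta$.*
2. *For $\zeta\in X_0$ and large $m$, there is an $m$-step path in $X_0$ from $\zeta$ to $0$ with no loss before time $m/2$ and total loss at most $c|\zeta|^2/m$.*
3. *For every $x$ and $\varepsilon>0$, some finite path from $x$ to $0$ has loss at most $\|\pi x\|_X^2+\varepsilon$.*

**Proof.** 1. Let $W$ be the map $w\mapsto w^+$, and let stars denote adjoints. The minimizer in (5) is $w_t=W^*G^{*t}\Gamma^{-1}\xi$, where $\Gamma=\sum G^tWW^*G^{*t}>0$. It decays geometrically. Put

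$$\pi d_t=\sum_{s\ge0}G^sw^+_{t+s},\qquad \pi_0d_t=-\sum_{s\ge0}U^{-s-1}w^0_{t+s}.$$

In each shift register, start from $\eta$, realize $w_t^f$, and set the last coordinate to zero for $t\ge1$. Then $w(d_t,d_{t+1})=w_t$.

2. We must solve $\sum_{m/2\le t<m}U^{-t-1}w_t^0=-\zeta$. By least squares it suffices to prove

$$\sum_{m/2\le t<m}|(U^*)^{-t-1}p|^2\ge cm|p|^2\qquad(p\in X_0).$$

In a Jordan basis, each coordinate of $(U^*)^{-s}p$ is $\omega^sf(s/m)$. Here $|\omega|=1$, $f$ is a polynomial of degree less than $n$, and $f(0)$ is the corresponding coordinate of $p$. On the space of such polynomials, the forms $m^{-1}\sum_{m/2\le t<m}|f((t+1)/m)|^2$ converge to the positive definite form $\int_{1/2}^1|f|^2$. So they dominate $c|f(0)|^2$ for large $m$.

3. Add to $d(\pi x,\pi_fx)$ the path of part 2 from $\pi_0(x-d_0)$. The sum goes from $x$ to $d_m$. Append a step to $0$ and let $m\to\infty$. ∎

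### 4.2 Dynamic programming

**Lemma 9.** *Let $v$ be finite.*

1. *If a plan has finite cost $J=\lim J_m$, then $E_\infty\le J+M[x_0]$, the sequence $M[x_t]$ converges, and $g^2_{t-1}+g^1_t\to0$.*
2. *$N$ is the set of initial states of lossless plans contained in $\mathcal N(M)$. Every path satisfies*
$$\operatorname{dist}(x_t,N)\le c\Big(\sum_{j=0}^n|Mx_{t+j}|+\sum_{j=0}^{n-1}|w_{t+j}|_e\Big).\tag{10}$$
3. *$GL^*=L^*$, $U\pi_0N=\pi_0N$, and $(\pi+\pi_0)N=L^*\oplus\pi_0N$. In particular $\pi(N\cap\mathcal N(\pi_0))=L^*$.*

**Proof.** 1. Since $V(0)=0$, concatenation and Lemma 6 give $M[x]+V(x)\ge0$. Hence $J-J_m\ge V(x_m)\ge-M[x_m]$. The three claims now follow from (7) and (8).

2. Let $N^j$ be the space of initial states of lossless $j$-step paths in $\mathcal N(M)$. These spaces decrease, and each determines the next, so they are constant from $j=n$ on. Thus $N^n$ is the set of initial states of lossless plans in $\mathcal N(M)$, and (10) holds with $N^n$ in place of $N$.

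By (8) such plans are null, so $N^n\subset N$. Conversely, a null plan from a point of $N$ is lossless by part 1, and then lies in $\mathcal N(M)$ by (8).

3. Each point of $N$ has a lossless successor in $N$. So $Y=(\pi+\pi_0)N$ satisfies $Y\subset(G\oplus U^{-1})Y$, and equality holds by dimension. Since $G$ and $U^{-1}$ have disjoint spectra, the invariant subspace $Y$ is the sum of its two projections. ∎

### 4.3 Two discount factors and the turnpike property

Let $P$ be the space of end points of null paths with $n$ steps. For $t\ge n$ put $\delta_t=\max_{1\le j\le n}|g_{t-j}|$. Then $\operatorname{dist}(x_t,P)\le c\delta_t$.

**Lemma 10.**

1. *If $V_\gamma$ is finite, then $V_\gamma(x)\ge-c\operatorname{dist}(x,P)^2$.*
2. *If $V$ is finite, then every path satisfies $|g_t|\le c(|\ell_t|^{1/2}+\delta_t)$ for $t\ge n$.*

**Proof.** Let $S$ be the space of end points of null $n$-step paths from $0$. We first show that $P\subset S+N_Q$. The spaces of end points of null $j$-step paths decrease and are constant from $j=n$ on. So there is a linear map $\psi:P\to P$ such that $(\psi x,x)$ is always a null step. In the Fitting decomposition $P=\mathcal N(\psi^n)\oplus\psi^nP$, the first summand lies in $S$. The second lies in $N_Q$, because $\psi$ is bijective on it.

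1. Write $x=s+k+h$ with $s\in S$, $k\in N_Q$ and $|h|=\operatorname{dist}(x,P)$. Take a null path from $0$ to $s$ and replace its end point by $s+h$. Only the last step has a cost, namely $\ell(0,h)$. From $V_\gamma(0)=0$ and (6) we get $0\le\ell(0,h)+\gamma V_\gamma(x)$.

2. We claim that

$$a\in P\times\mathbb R^n,\quad \ell(a)=0\quad\Longrightarrow\quad\Lambda a=0 .\tag{11}$$

After subtracting a null step, we may assume $a\in S\times\mathbb R^n$. There is then a finitely supported path $(p_t)_{t\in\mathbb Z}$ with null steps for $t<0$, with $(p_0,p_1)=a$, and with $p_t=0$ for $t\ge2$.

Suppose $\Lambda a\ne0$. Choose a plan $z$ with $\alpha_t:=a'\Lambda(z_t,z_{t+1})\ne0$ for all $t$; a suitable geometric plan will do. For $t=0,1,\dots$ in turn, add to the current plan the translate $(u_tp_{j-t})_{j\ge0}$. This leaves the costs of earlier steps unchanged. Since $\ell(a)=0$, it changes the cost of step $t$ by $2u_t\alpha_t$, where $\alpha_t$ has its current value. Among later steps it affects only step $t+1$.

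We can therefore choose $u_t$ so that step $t$ costs at most $-1$, avoiding the value, if any, that would make $\alpha_{t+1}$ vanish. Each state is changed finitely often. The resulting plan has cost $-\infty$, a contradiction. This proves (11).

By compactness modulo $\mathcal N(\Lambda)$, (11) gives $|\Lambda a|^2\le c|\ell(a)|$ on $P\times\mathbb R^n$. Write $(x_t,x_{t+1})=a+h$ with $a\in P\times\mathbb R^n$ and $|h|\le c\delta_t$. Then

$$|\Lambda a|^2\le c\big(|\ell_t|+\delta_t|\Lambda a|+\delta_t^2\big),$$

and the estimate follows. ∎

**Proposition 11.** *If $V$ and $V_\gamma$ are finite for some $\gamma>1$, then $g_t\to0$ along every plan of finite cost $\lim J_m$.*

**Proof.** Suppose not. Then there are times $t_k\to\infty$ such that $|g_{t_k}|$ is bounded away from zero and $|g_s|\le c|g_{t_k}|$ for $s\le t_k$. (If $g_t$ is unbounded, take record times.)

Since $\ell_t\to0$, Lemma 10(2) and induction show that $g_{t_k+j}/|g_{t_k}|$ is bounded in $k$ for each $j>0$ as well. Along a subsequence these vectors converge, for every $j\in\mathbb Z$, to limits $\bar g_j$. We have $|\bar g_0|=1$ and $\sup_{j\le0}|\bar g_j|<\infty$. By Lemma 9(1),

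$$\bar g^2_{j-1}+\bar g^1_j=0\qquad(j\in\mathbb Z).\tag{12}$$

There is a path $(y_j)_{j\in\mathbb Z}$ with $\Lambda(y_j,y_{j+1})=\bar g_j$. Indeed, on each finite window the solutions form a nonempty affine space, because the range of a linear map is closed. The restrictions to a fixed window of the solutions on larger windows form a decreasing sequence of nonempty affine spaces, which becomes constant. These limit spaces project onto one another, so a solution can be extended to $\mathbb Z$.

With $\Lambda^+$ the pseudoinverse, we have $\ell_t=g_t'\Lambda^+g_t$. Hence $\ell(y_j,y_{j+1})=0$ for all $j$.

Fix $j$ and $h\in\mathbb R^n$. Replace $y_j$ by $y_j+h$, and start the path at a time $-m<j$. With weights $\gamma^t$, its cost is

$$2\gamma^{j-1}(\bar g^2_{j-1}+\gamma\bar g^1_j)'h+\gamma^{j-1}\ell(0,h)+\gamma^j\ell(h,0).$$

This is at least $\gamma^{-m}V_\gamma(y_{-m})$. The distances $\operatorname{dist}(y_{-m},P)$ are bounded as $m\to\infty$, so by Lemma 10(1) it is at least $-c\gamma^{-m}$. The displayed expression is therefore nonnegative for all $h$, and so

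$$\bar g^2_{j-1}+\gamma\bar g^1_j=0 .$$

Together with (12) this gives $\bar g\equiv0$, a contradiction. ∎

### 4.4 Proofs of theorems

**Proof of Theorem 2.** We have $(T^mH_0)(x)=\sup\{H_0[x_m]-J_m:x_0=x\}$. If (3) has no solution, or if $H_0\le M$ fails, Lemma 6 gives a path from $0$ with $H_0[x_m]-J_m>0$. By scaling, $(T^mH_0)(0)=+\infty$, and all later iterates are identically $+\infty$.

For $H_0\le M$, put $D=M-H_0\ge0$. By (7),

$$(M-T^mH_0)[x]=\inf\{E_m+D[x_m]:x_0=x\}.\tag{13}$$

*The identity $TH(L)=H(GL)$.* We must show that

$$\inf_y\,[e(x,y)+\operatorname{dist}_X(\pi y,L)^2]=\operatorname{dist}_X(\pi x,GL)^2 .$$

A representation $\pi y=l+\sum G^tw_t^+$ with $l\in L$ gives $\pi x=Gl+w^+(x,y)+\sum G^{t+1}w_t^+$. This proves "$\ge$". Conversely, if $\pi x=Gl+\sum G^tw_t^+$, there is a $y$ with $\pi y=l+\sum G^tw^+_{t+1}$ and $w(x,y)=w_0$. This proves "$\le$".

*Lower estimate in (13).* Let $|x|=1$. It suffices to consider paths with $E_m+D[x_m]\le e(x,0)$. For these, $\operatorname{dist}(x_m,K_0)=O(1)$ and $|\pi_0x_m|=O(m^n)$. So $x_m$ is within $O(m^n)$ of $K_0\cap\mathcal N(\pi_0)$, and $G^m\pi x_m$ is within $O(r^m)$ of $G^mL_0$. By (9),

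$$E_m\ge\operatorname{dist}_X(\pi x,G^mL_0)^2-O(r^m).$$

*Upper estimate in (13).* Let $|x|=1$. Choose $k\in K_0\cap\mathcal N(\pi_0)$ so that $G^m\pi k$ is the point of $G^mL_0$ nearest to $\pi x$. Then $\xi=\pi x-G^m\pi k$ is bounded uniformly in $m$. Add three paths:

- the plan $d=d(\xi,0)$;
- a lossless $m$-step path in $X\oplus X_f$ from $G^m\pi k+\pi_fx$ to $k$;
- the path of Lemma 8(2) from $\zeta=\pi_0(x-d_0)$ to $0$.

The sum goes from $x$ to $k+d_m$. The cross term between the losses of the first and third paths is geometrically small, since the third has no loss before time $m/2$. Thus $E_m+D[x_m]\le\|\xi\|_X^2+O(1/m)$.

If $\pi_0K_0=X_0$, choose $\tilde k\in K_0$ with $\pi_0\tilde k=U^m\zeta$ and $|\tilde k|=O(m^n)$. Replace the third path by a lossless path from $\zeta+G^m\pi\tilde k$ to $\tilde k$, and move its initial point to $\zeta$. This move is geometrically small, so the error becomes $O(r^m)$.

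*The slow case.* Suppose $\pi_0K_0\ne X_0$, and take a nonzero $p\in X_0$ orthogonal to $\pi_0K_0$. Then $|p'\pi_0y|^2\le cD[y]$ for all $y$. Any path from $x\in X_0$ satisfies

$$p'U^mx=p'\pi_0x_m-\sum_{t<m}p'U^{m-1-t}w_t^0 .$$

By the Jordan form, $|U^{*t}p|$ lies between two positive multiples of $(1+t)^\nu$ for some integer $\nu\ge0$. The Cauchy–Schwarz inequality therefore gives

$$|p'U^mx|^2\le cm\,|U^{*m}p|^2\,(E_m+D[x_m]).$$

For the unit vector $x$ parallel to $U^{*m}p$, the infimum in (13) is at least $1/(cm)$, while $\pi x=0$. This completes ii).

Finally, $L\mapsto H(L)$ is a continuous order embedding of the compact space of all subspaces of $X$. A fixed point satisfies $H\le M$ and, by ii), lies in the closure of the image of this map. So it equals some $H(L)$, and $H(L)=H(GL)$ means $GL=L$. ∎

**Proof of Theorem 1.** *An upper bound for $V$.* Choose $k\in N$ so that $\pi k$ is the point of $L^*$ nearest to $\pi x$. Take the path of Lemma 8(3) from $x-k$ to $0$, continue it by zeros, and add a lossless plan in $\mathcal N(M)$ from $k$. By (7),

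$$V(x)\le\operatorname{dist}_X(\pi x,L^*)^2-M[x].$$

*Reduction of the lower bound.* Consider a plan of finite cost $J$. It has finite loss, so $\xi=\lim G^m\pi x_m$ exists. By (9) and Lemma 9(1),

$$J\ge\|\pi x_0-\xi\|_X^2-M[x_0].\tag{14}$$

To prove i), it remains to show that $\xi\in L^*$.

*Case (a).* Put $\gamma=b/\beta$. If $\gamma>1$, Proposition 11, (8) and (10) give $\operatorname{dist}(x_t,N)\to0$. Since $GL^*=L^*$, we get $\xi\in L^*$.

If $\rho(G)^2<\gamma<1$, the series $\sum\gamma^t\ell_t$ also converges. Apply Lemma 9(1) at the discount factors $\beta$ and $b$. In the present variables it gives

$$g^2_{t-1}+g^1_t\to0,\qquad \gamma^{t/2}(g^2_{t-1}+\gamma g^1_t)\to0 .$$

Hence $g_t^1=O(\gamma^{-t/2})$. By (8) and (10), $\operatorname{dist}(x_t,N)=O(\gamma^{-t/2})$. Since $\|G^t\|\gamma^{-t/2}\to0$, again $\xi\in L^*$.

*Case (b).* By (8), a lossless path satisfies the Euler equation $g^2_{t-1}+g_t^1=0$. Thus a complex path $z^t\eta$ with $z\ne0$, $\eta\ne0$ and $w(\eta,z\eta)=0$ forces $\chi(z/\sqrt\beta)=0$. A shift register has such a path for every $z\neq0$, so $X_f=\{0\}$.

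Put $X_1=G^nX$ and $F=(G|_{X_1})^{-1}$. The eigenvalues of $F$ have modulus greater than one. By (b), no quotient of two distinct ones is a root of unity.

The limits $\xi_t=\lim_mG^m\pi x_{t+m}$ lie in $X_1$ and satisfy $G\xi_{t+1}=\xi_t$. By (9), $\pi x_t-\xi_t$ is bounded. Also $\pi_0x_t=O(t^n)$. Hence

$$x_t=F^t\xi+O(t^n).\tag{15}$$

Let $L_1=\{\eta\in X_1:MF^t\eta=0\text{ for all }t\ge0\}$. By Lemma 9(2), $L_1\subset L^*$. The map $F$, the linear map $M$ and the form $M[\cdot]$ are well defined on $X_1/L_1$.

Suppose $\xi\notin L_1$. In this quotient the Jordan form gives

$$F^t\xi=t^\nu\mu^t\Big(\sum_{j=1}^s\omega_j^t\eta_j+o(1)\Big).$$

Here $\mu>1$, the $\omega_j$ are distinct and of modulus one, the sum is real, and $\eta_j\ne0$ is an eigenvector with eigenvalue $\mu\omega_j$. By the definition of $L_1$, $M\eta_j\ne0$.

Let $\Theta$ be the compact group generated by $\omega=(\omega_1,\dots,\omega_s)$. For $\theta\in\Theta$ put $\zeta(\theta)=\sum\theta_j\eta_j$, a real vector. Each $\theta$ is a limit of powers $\omega^t$ with $t\to\infty$. Since $M[x_t]$ is bounded, dividing it by $(t^\nu\mu^t)^2$ and using (15) gives

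$$M[\zeta(\theta)]=0\qquad(\theta\in\Theta).$$

The identity component of $\Theta$ is a torus of finite index, so it contains a positive power of $\omega$. By (b), the characters $\theta_j$ are distinct on it, hence linearly independent. So on each component of $\Theta$, some coordinate of $M\zeta$ is a nonzero trigonometric polynomial. The logarithm of the modulus of a nonzero trigonometric polynomial on a torus is integrable [6]. Thus $\log|M\zeta|$ is integrable for Haar measure on $\Theta$.

By translation invariance and the Borel–Cantelli lemma, there is a $\theta$ with $|M\zeta(\theta\omega^t)|\ge\mu^{-t/2}$ for all large $t$. Lift $\zeta(\theta)$ to $y_0\in X_1$ and put $y_t=F^ty_0$. This plan is lossless, $M[y_t]=0$, and $|My_t|\ge\mu^{t/2}$ for large $t$. For these $t$ replace $y_t$ by

$$z_t=y_t-\frac{My_t}{t\,|My_t|}.$$

The change is square summable, so the new plan has finite loss. But $M[z_t]\le-2\mu^{t/2}/t+O(1)$. By (7) its cost is $-\infty$, a contradiction. Hence $\xi\in L_1\subset L^*$, and i) is proved.

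*Part ii).* The matrix $H^*$ is fixed because $GL^*=L^*$, and it vanishes on $N_Q$ by (6). If a fixed point $H(L)$ vanishes on $N_Q$, then $\operatorname{dist}_X(\pi k,L)=0$ for $k\in N$. So $L\supset L^*$ and $H(L)\ge H^*$.

*Part iii).* Suppose $\pi_0N=X_0$. Let $l$ be the point of $L^*$ nearest to $\pi x$, and let $d=d(\pi x-l,\eta)$. By Lemma 9(3) there is a $k\in N$ with $\pi k=l$ and $\pi_0k=\pi_0(x-d_0)$. These conditions do not involve $\eta$, so we may take $\eta=\pi_f(x-k)$. Add to $d$ a lossless plan in $\mathcal N(M)$ from $k$. The sum starts at $x$, has loss $\|\pi x-l\|_X^2$, and satisfies $M[x_t]\to0$. It is therefore optimal.

Now let (a) hold with $b>\beta$. We showed above that $\operatorname{dist}(x_t,N)\to0$ for every plan of finite cost. An optimal plan from $x\in X_0$ has cost $-M[x]$, so it is lossless by Lemma 9(1). Thus $U^tx=\pi_0x_t$ tends to zero in $X_0/\pi_0N$. All eigenvalues of $U$ on this quotient have modulus one, so $x\in\pi_0N$.

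*Parts iv) and v).* Part iv) follows from Theorem 2. For $H_0=-\sigma\Pi$ with $\sigma>\|H^*\|$, the matrix $H^*-H_0$ is positive semidefinite with null space $N_Q$. Hence $H_0\le M$ and $K_0=N_Q\cap\mathcal N(M-H^*)=N$. So $L_0=L^*$ by Lemma 9(3), and Theorem 2 ii) gives v). ∎

**Proof of Corollary 3.** All $v_b$ are finite and nonpositive, so (a) holds with $b>\beta$, and $H^*\le0$.

We repeat an argument from [7]. If $H\le0$ is a fixed point, the supremum in (2) is attained. Following maximizers gives a plan with $J_m=H[x_m]-H[x_0]\le-H[x_0]$, and $J_m$ is nondecreasing. So $H\le H^*$, and for $H=H^*$ the plan is optimal. This gives the list of fixed points and, by Theorem 1 iii), the equality $\pi_0N=X_0$.

Since $H=0$ solves (3), we have $M\ge0$. For $H_0\le0$ it follows that $K_0=\mathcal N(M)\cap\mathcal N(H_0)$. A point $x\in\mathcal N(M)\cap\mathcal N(\pi_0)$ has a lossless predecessor $y\in\mathcal N(\pi_0)$ with $\pi y=G\pi x$. From $0\le\ell(y,x)=-M[y]$ we get $y\in\mathcal N(M)$. After $n$ such backward steps we are in $N$, by (10). Therefore $G^nL_0\subset L^*$.

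As $G$ is bijective on $L^*$, we have $G^mL_0\to L^*$ exactly when $G^nL_0=L^*$. If $\mathcal N(H_0)\supset N$, then $L_0\supset L^*$ and $\pi_0K_0=X_0$, so the convergence is geometric. ∎

Both examples have the form

$$\ell(x,y)=\kappa|y-2Rx|^2+\varphi(y)-\varphi(x),$$

where $R$ is orthogonal, $\varphi$ is a quadratic form and $\kappa$ is large. Put $\sigma_m=\sum_{t<m}|x_{t+1}-2Rx_t|^2$. A path from $0$ has $J_m=\varphi(x_m)+\kappa\sigma_m$. Any $x$ is reached with arbitrarily small $\sigma_m$, by first jumping to $(2R)^{1-m}x$. Hence

$$M=\varphi,\qquad X=\mathbb R^n,\qquad G=(2R)^{-1},\qquad \|\xi\|_X^2=3\kappa|\xi|^2 .$$

**Proof of Proposition 4.** Let $R$ be the plane rotation by $\pi/4$ radians, and let $\varphi(a_1,a_2)=a_1^2-2a_2^2$. For any $a\neq0$, one of $a,Ra,R^2a,R^3a$ is within an angle $\pi/8$ of the first axis, where $\varphi\ge\frac12|\cdot|^2$. Also $x_{t+j}=(2R)^jx_t+O(\sqrt{\sigma_{t+j}})$ for $0\le j\le3$. So there is a $\kappa_0$ such that every plan satisfies

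$$\varphi(x_m)\ge\tfrac14|x_m|^2-\kappa_0\sigma_m$$

for infinitely many $m$.

Summing $|x_t|^2\le\frac12|x_{t+1}|^2+\frac12|x_{t+1}-2Rx_t|^2$ gives $\sum_{t\le m}|x_t|^2\le2|x_m|^2+\sigma_m$. With $\kappa=\kappa_0+1$, every plan from $0$ therefore has $J_m\ge\frac18\sum_{t\le m}|x_t|^2$ infinitely often. So for all forms sufficiently near $\ell$, it has $J_m\ge0$ infinitely often, and $v$ is finite.

Since $\varphi$ is indefinite, some finite path from $0$ has negative cost. This also persists under small perturbations, and it makes $T^m0$ infinite for large $m$. ∎

**Proof of Proposition 5.** Write $a=(a_0,a_1,a_2,a_3)$ and extend by $a_{j+4}=-a_j$. Put

$$Ra=(a_1,a_2,a_3,a_4),\qquad \varphi(a)=a_1a_2-a_2a_3-a_1a_3 .$$

Let $h=(a_1,a_2,a_3)$, $f_1=a_1-a_2$, $f_2=-a_1-a_3$ and $f_3=a_2+a_3$. Then $f_1+f_2+f_3=0$ and

$$\begin{aligned}\varphi(a)&=|h|^2-\tfrac12(f_1^2+f_2^2+f_3^2),&\varphi(R^{-1}a)&=a_0f_1-a_1a_2,\\ \varphi(R^{-2}a)&=a_0f_2+a_1a_3,&\varphi(R^{-3}a)&=a_0f_3+a_2a_3 .\end{aligned}\tag{16}$$

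Let $Z$ be the union of the four coordinate axes. The sequence $\varphi(R^ja)$ has period four and sum zero over a period. If all its terms are nonpositive, they vanish, and then $a\in Z$. Indeed, if no $a_j$ were zero, $1/a_j$ would be a nonzero periodic solution of the Fibonacci recurrence, which is impossible. After a shift we may thus assume $a_0=0$, and (16) gives $a_1a_2=a_1a_3=a_2a_3=0$.

We claim that, for large $\kappa$, no path $x_0,\dots,x_6$ has $\varphi(x_t)+\kappa\sigma_t<0$ for all $0\le t\le6$. Otherwise take such paths with $\kappa\to\infty$, normalized by $\max|x_t|=1$. Then $\sigma_6\to0$, and a subsequence converges to a path $(2R)^ta$ with $0\ne a\in Z$.

For some $t\in\{3,\dots,6\}$, the limit point lies on the $a_0$-axis. Rescale so that $x_t=(1,h)$ with $h\to0$. For $j=1,2,3$ we have $2^jx_{t-j}=R^{-j}x_t+O(\sqrt{\sigma_t})$ and $\varphi(x_{t-j})<0$. By (16), $f_j\le O(|h|^2+\sqrt{\sigma_t})$. Since the $f_j$ sum to zero, the same bound holds for $|f_j|$. Hence, eventually,

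$$\varphi(x_t)\ge|h|^2-O(|h|^4+\sigma_t)\ge-O(\sigma_t),$$

with constants independent of $\kappa$. This contradicts $\varphi(x_t)<-\kappa\sigma_t$ and proves the claim.

It follows that every plan from $0$ has $J_m\ge0$ infinitely often, so $v$ is finite.

For a plan of finite cost, $x_t=(2R)^t\xi+O(1)$ by (9), and $\varphi(x_t)$ is bounded. So $\varphi(R^t\xi)\to0$, and $\xi\in Z$. Inequality (14) gives $V(x)\ge3\kappa\operatorname{dist}(x,Z)^2-\varphi(x)$. For the reverse inequality, take $\xi\in Z$ and add the plan $(2R)^t\xi$, on which $\varphi$ vanishes, to the path of Lemma 8(3) from $x-\xi$. Therefore

$$v(a)=\varphi(a)-3\kappa\Big(|a|^2-\max_{0\le j\le3}a_j^2\Big),$$

which is not quadratic.

Finally, let $\gamma=b/\beta<1/4$. For paths from $0$, Young's inequality bounds $\sum_{t\le m}\gamma^t|x_t|^2$ by a constant times $\sum_{t<m}\gamma^t|x_{t+1}-2Rx_t|^2$, uniformly in $m$. For large $\kappa$, all partial sums of $\sum\gamma^t\ell_t$ from $0$ are then nonnegative. So $v_b$ is finite. ∎

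## References

[1] CALLIER F. M., J. L. WILLEMS, Criterion for the convergence of the solution of the Riccati differential equation, *IEEE Transactions on Automatic Control*, 26, pp. 1232-1242, 1981.

[2] CALLIER F. M., J. WINKIN, Convergence of the time-invariant Riccati differential equation towards its strong solution for stabilizable systems, *Journal of Mathematical Analysis and Applications*, 192, pp. 230-257, 1995.

[3] DE SOUZA C. E., M. R. GEVERS, G. C. GOODWIN, Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices, *IEEE Transactions on Automatic Control*, 31, pp. 831-838, 1986.

[4] FERRANTE A., L. NTOGRAMATZIDIS, The generalised discrete algebraic Riccati equation in LQ optimal control, arXiv:1201.3704, 2012.

[5] GANTMACHER F. R., *The Theory of Matrices*, Vol. 2, Chelsea, New York, 1959.

[6] MAHLER K., On some inequalities for polynomials in several variables, *Journal of the London Mathematical Society*, 37, pp. 341-344, 1962.

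[7] MONTRUCCHIO L., M. UBERTI, Quadratic dynamic programming, presented at the Workshop MDEF2000, Urbino, 2000.

[8] RAN A. C. M., H. L. TRENTELMAN, Linear quadratic problems with indefinite cost for discrete time systems, *SIAM Journal on Matrix Analysis and Applications*, 14, pp. 776-797, 1993.

[9] SHAYMAN M. A., Phase portrait of the matrix Riccati equation, *SIAM Journal on Control and Optimization*, 24, pp. 1-65, 1986.

[10] TRENTELMAN H. L., The regular free-endpoint linear quadratic problem with indefinite cost, *SIAM Journal on Control and Optimization*, 27, pp. 27-42, 1989.

[11] VUKOSAVLJEV M., A. P. SCHOELLIG, M. E. BROUCKE, The regular indefinite linear quadratic optimal control problem: stabilizable case, *SIAM Journal on Control and Optimization*, 56, pp. 496-516, 2018.

[12] WILLEMS J. C., Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Transactions on Automatic Control*, 16, pp. 621-634, 1971.
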